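# Interpolation Is Optimal at Every Log-Concave Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viallard, Haddouche, Şimşekli and Guedj bound the generalisation gap of a posterior by a combination of a Wasserstein distance and a KL divergence. We prove that, with an isotropic Gaussian prior of tuned variance, their bound is attained up to a universal constant by every log-concave posterior, in every dimension. Once the complexity exceeds a logarithmic threshold, there is a learning problem satisfying their assumptions on which a data-dependent rotation of the posterior overfits by a constant fraction of the bound. Under these assumptions, no other prior or divergence gains more than a constant, except on an exponentially small set of orientations. The proof rests on a dimension-free dichotomy for log-concave measures.

## 1 Introduction

A generalisation bound limits how much a learning algorithm can overfit, and its quality depends on whether that much overfitting can occur. Consider a *learning problem* with hypothesis space $\mathcal H=\mathbb R^d$, data distribution $\mathcal D$ on a space $\mathcal Z$, and loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. Given a sample $\mathcal S\sim\mathcal D^m$, write $R_{\mathcal D}$ for the population risk, $\hat R_{\mathcal S}$ for the empirical risk, and $\Delta_{\mathcal S}=|R_{\mathcal D}-\hat R_{\mathcal S}|$ for the gap.

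PAC-Bayes theory controls the average gap under a posterior $\rho$ by comparing $\rho$ with a data-free prior $\pi$. The comparison may use the KL divergence (McAllester, 1999; Maurer, 2004), other $f$-divergences (Alquier & Guedj, 2018; Kuzborskij et al., 2024), or transport costs (Amit et al., 2022; Beck et al., 2026).

Viallard et al. (2024) combine these options through the $(f,\Gamma)$-divergences of Birrell et al. (2022). Their central result assumes that $\Delta_{\mathcal S}^2$ is $L$-Lipschitz with probability $1-\delta/2$. It states that, with probability at least $1-\delta$, for all distributions $\rho$ and $\eta$,

$$
\mathbb E_{\rho}\Delta_{\mathcal S}\le\sqrt{L\,W_1(\rho,\eta)+\frac{\mathrm{KL}(\eta\|\pi)+\ln\frac{4\sqrt m}{\delta}}{2m}}.\tag{1}
$$

There are several reasons to expect slack in (1). It uses a single divergence and a single intermediate distribution. Both complexity terms are averages, which a small part of the posterior can dominate. An example on which (1) is tight would not settle the matter, because the bound could still be loose at the posterior one wants to use. We therefore ask whether it is tight *posterior by posterior*.

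**Contributions.** We answer positively for all log-concave posteriors. This class contains Dirac masses, Gaussians with arbitrary covariance, and Gibbs posteriors of convex objectives. Our lower bound concerns the actual gap, so it applies to every proof technique. We also determine the optimal bound when the known Lipschitz constant is that of $\Delta_{\mathcal S}$, and show that neither log-concavity nor our logarithmic threshold can be dropped.

**Outline.** Section 2 fixes notation. Section 3 states two geometric results, which Section 4 turns into lower bounds. Section 5 treats deterministic and heavy-tailed posteriors. Appendix A lists the cited tools, and Appendix B contains the proofs.

## 2 Notation and Background

**Notation.** The letters $c,C$ denote positive universal constants whose values may change. We write $\gamma$ for $\mathcal N(0,I_d)$ and for its density, and $W_1,W_2$ for the Euclidean Wasserstein distances. The closed $r$-neighbourhood of a set $A$ is $A^r$. A *rotation* is an element $O$ of the orthogonal group, which carries its Haar probability measure. The image of $\rho$ under $O$ is $O\rho$.

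**The interpolated complexity.** A distribution is *log-concave* if it has a log-concave density on some affine subspace, possibly a point. We place the origin at the prior mean. For $\rho\ne\delta_0$, let

$$
\sigma_\rho^2=\tfrac1d\,\mathbb E_\rho\|h\|^2,\qquad \pi_\rho=\mathcal N(0,\sigma_\rho^2I_d).
$$

All rotations of $\rho$ share this prior. Given $m\ge1$, $L>0$ and $q\in\{1,2\}$, define

$$
\mathcal B_q(\rho)=\min\left\{1,\ \inf_{\eta\text{ log-concave}}\left[L\,W_2(\rho,\eta)+\Big(\frac{\mathrm{KL}(\eta\|\pi_\rho)}{2m}\Big)^{q/2}\right]^{1/q}\right\}.
$$

Call a problem *$(q,L,\delta)$-regular* if $\Delta_{\mathcal S}^q$ is $L$-Lipschitz with probability at least $1-\delta/2$. Fix $\rho$ and such a problem. With probability at least $1-\delta$,

$$
\sup_O\ \mathbb E_{O\rho}\Delta_{\mathcal S}\le\mathcal B_q(\rho)+\sqrt{\frac{\ln(4\sqrt m/\delta)}{2m}}.\tag{2}
$$

For $q=2$, this follows from (1) and $W_1\le W_2$. For $q=1$, use $\mathbb E_\rho\Delta_{\mathcal S}\le LW_1(\rho,\eta)+\mathbb E_\eta\Delta_{\mathcal S}$ and apply the bound of Maurer (2004) to $\eta$.

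**Why rotations appear.** No lower bound of order $\mathcal B_q(\rho)$ can hold at a single fixed posterior, since that posterior could serve as the prior. We fix its shape and let the data choose only its orientation, to which $\mathcal B_q$ is insensitive.

## 3 Elementary Steps Towards Overfitting

The first result says that a log-concave measure either admits a cheap interpolation to the Gaussian, or is separated from it by a test with a margin.

**Theorem 3.1.** *There are universal constants $C$ and $p\in(0,1)$ such that, for every log-concave $\rho$ on $\mathbb R^d$, every $r>0$ and every $k\ge1$, at least one of the following holds.*

*(a) Some log-concave $\eta$ satisfies $W_2(\rho,\eta)\le Cr$ and $\mathrm{KL}(\eta\|\gamma)\le Ck$.*

*(b) Some closed set $A$ satisfies $\rho(A)\ge p$ and $\gamma(A^r)\le e^{-k}$.*

The test in (b) might only detect the norm of $h$, which carries no information about orientation. The second result removes this possibility when the prior variance is matched.

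**Theorem 3.2.** *Suppose in addition that $\sigma_\rho=1$ and $k\ge\ln(1/r)$. Then either (a) holds, with a larger universal constant, or:*

*(b′) Some closed set $A$ satisfies $\rho(A)\ge p/2$ and $\mathrm{Haar}\{O:Ox\in A^r\}\le e^{-k}$ for all $x\in\mathbb R^d$.*

**Analysis of Theorems 3.1 and 3.2.** A set as in (b) obstructs interpolation: any $\eta$ with $W_2(\rho,\eta)\le r\sqrt{p/2}$ gives mass at least $p/2$ to $A^r$, so $\mathrm{KL}(\eta\|\gamma)\ge pk/2-\ln2$. Theorem 3.1 shows that, up to constants, there is no other obstruction.

The closest results we know depend on the dimension. Bobkov & Madiman (2011) show that the log-density of a log-concave vector has fluctuations $O(\sqrt d)$. Meckes & Meckes (2014) compare KL, Wasserstein and weaker distances between isotropic log-concave measures, with factors polynomial in $d$. We need the range $k\le m$ for arbitrarily large $d$.

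To prove Theorem 3.1, we take for $\eta$ an approximate Wasserstein proximal step from $\rho$ (Jordan et al., 1998). We show that it is log-concave, and that its combined entropy and transport cost cannot come from a rare event.

## 4 Lower Bounds for Various Complexity Measures

### 4.1 A Matching Lower Bound for the KL–Wasserstein Interpolation

**Theorem 4.1.** *Let $q\in\{1,2\}$, let $\rho\ne\delta_0$ be log-concave on $\mathbb R^d$, and suppose that $\mathcal B=\mathcal B_q(\rho)$ satisfies*

$$
m\mathcal B^2\ge C\ln(e+mL\sigma_\rho).\tag{3}
$$

*Let $\mathcal O$ be any set of rotations of Haar measure at least $e^{-cm\mathcal B^2}$. There are a learning problem on $\mathbb R^d$, with finite $\mathcal Z$ and a Lipschitz loss in $[0,1]$, and a map $\mathcal S\mapsto O_{\mathcal S}\in\mathcal O$ such that, with probability at least $1-e^{-cm\mathcal B^2}$,*

$$
\Delta_{\mathcal S}^q\text{ is }L\text{-Lipschitz}\qquad\text{and}\qquad
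\mathbb E_{h\sim O_{\mathcal S}\rho}\big[R_{\mathcal D}(h)-\hat R_{\mathcal S}(h)\big]\ge c\,\mathcal B.
$$

Together with (2), this determines the worst-case gap of every log-concave shape, up to a universal factor and an additive term of order $\sqrt{\ln((e+m+mL\sigma_\rho)/\delta)/m}$.

**Comparison with literature.** Selecting the best of many independent noise variables is the classical way to show that Occam and mutual-information bounds can be tight (Langford, 2005; Russo & Zou, 2016). Our proof ends with the same device. The new difficulty is to make a *prescribed* continuous posterior perform the selection while respecting the Lipschitz constraint.

Other negative results address different questions. Foong et al. (2021) identify the limits of a generic KL-based proof technique. Livni & Moran (2020) and Haghifam et al. (2023) exhibit learnable problems on which bounds are large; the latter also treat Gaussian surrogates, which are particular choices of $\eta$. Picard-Weibel et al. (2025) observe that transporting a guarantee with the Lipschitz constant of the loss cannot improve on the guarantee for the prior. We know of no earlier lower bound matching (1) at each member of a nonparametric class of posteriors.

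**On the choice of the Lipschitz constant.** The training objective of Viallard et al. (2024, Section 6) inserts a Lipschitz constant of $\Delta_{\mathcal S}$ into (1). Its transport cost is then of order $\sqrt{LW_1}$. The elementary argument for $q=1$ in (2) improves this to $LW_1$, and Theorem 4.1 shows that only constants remain to be gained.

### 4.2 Lower Bounds Beyond KL and Wasserstein

Fix $d,m,q,L$ and $\delta\le1/2$. Call a measurable functional $\mathcal C$ of the posterior *valid* if, on every $(q,L,\delta)$-regular problem, with probability at least $1-\delta$,

$$
\mathbb E_{\rho'}[R_{\mathcal D}-\hat R_{\mathcal S}]\le\mathcal C(\rho')\quad\text{for all }\rho'.
$$

It may involve any data-free priors, any divergences and any number of intermediate distributions. It need not be rotation invariant.

**Corollary 4.2.** *Let $\mathcal C$ be valid and let $\rho\neq\delta_0$ be log-concave. If $\mathcal B=\mathcal B_q(\rho)$ satisfies $m\mathcal B^2\ge C\ln((e+mL\sigma_\rho)/\delta)$, then*

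$$
\mathrm{Haar}\{O:\mathcal C(O\rho)<c\,\mathcal B\}\le e^{-cm\mathcal B^2}.
$$

*In particular, $\mathcal C(\rho)\ge c\,\mathcal B$ if $\mathcal C$ is rotation invariant.*

**Analysis of the bound.** The corollary applies to (1) itself, optimised over all $\eta$. Above the threshold, replacing $W_1$ by $W_2$ and requiring $\eta$ to be log-concave therefore cost only a constant. If $\rho$ is Gaussian or a Dirac mass, Gaussian $\eta$ suffice. Indeed, replacing $\eta$ by the Gaussian with the same mean and covariance increases neither the KL term nor $W_2$ (Gelbrich, 1990).

The corollary does not cover bounds that use further information about the loss or the sample, such as a small empirical risk or a prior trained on part of the data.

## 5 Deterministic and Heavy-tailed Posteriors

### 5.1 The Complexity of a Deterministic Predictor

**Proposition 5.1.** *For $w\ne0$, let $b=\frac dm\ln\big(1+\frac{mL\|w\|}{d}\big)$. Then*

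$$
\min\{1,b/4\}\le\mathcal B_2(\delta_w)^2\le\min\{1,2b\}.
$$

When $d\ge mL\|w\|$, the optimal order is thus $\min\{1,\sqrt{L\|w\|}\}$, which the Wasserstein term alone already gives. Interpolation can gain more than a constant only in lower dimension, where it has the form of a covering-number bound.

This formula also shows that the threshold (3) has the right order. For $d=w=L=1$, we have $m\mathcal B_2^2\asymp\ln(1+m)$. Yet there are only two rotations, so the gap is $O(m^{-1/2})$ at any fixed confidence.

### 5.2 Heavy Tails Leave Room for Improvement

Viallard et al. (2024) also apply (1) to stable and Student posteriors. Theorem 4.1 does not extend to the latter.

**Proposition 5.2.** *Fix $m,L,q$ and $\nu>2$. Let $\rho$ be the standard multivariate Student distribution with $\nu$ degrees of freedom. For all large $d$, $\mathcal B_q(\rho)=1$, and the right-hand side of (1) with prior $\pi_\rho$ exceeds $1$ for every $\eta$. However, on every problem, with probability at least $1-\delta$,*

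$$
\sup_O\mathbb E_{O\rho}\Delta_{\mathcal S}\le\sqrt{\ln(2\sqrt m/\delta)/(2m)}.
$$

## 6 Conclusion

For log-concave posteriors, one transport step followed by one KL step extracts, up to constants, all that boundedness and Lipschitz continuity of the gap can give. Larger gains require more information about the problem or a different class of posteriors. Our losses are worst-case constructions, and we have not optimised the constants.

## A Supplementary Background

We use the following known results.

**(F1)** (Prékopa, 1973; Brascamp & Lieb, 1976.) Log-concave distributions have all moments. Log-concavity is preserved by linear maps, convolution and multiplication by log-concave functions. A distribution obtained by multiplying a log-concave measure by $e^{-\|x-x_0\|^2/(2v)}$ has covariance at most $vI$.

**(F2)** (Talagrand, 1996; Gross, 1975.) Every $\eta$ satisfies $W_2(\eta,\gamma)^2\le2\,\mathrm{KL}(\eta\|\gamma)$ and $\mathrm{KL}(\eta*\gamma\|\gamma*\gamma)\le\frac12\mathrm{KL}(\eta\|\gamma)$. The latter is entropy decay along the Ornstein–Uhlenbeck semigroup.

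**(F3)** (Boué & Dupuis, 1998.) Let $B$ be a standard Brownian motion. For measurable $u$ bounded below,

$$
\ln\int e^u\,d\gamma=\sup_b\Big\{\mathbb E\,u(B_1+\bar b)-\tfrac12\|b\|^2\Big\}.
$$

Here $b$ ranges over progressively measurable processes with $\|b\|^2=\mathbb E\int_0^1\|b_t\|^2dt<\infty$, and $\bar b=\int_0^1b_t\,dt$. This follows from the bounded case by monotone convergence.

**(F4)** (Milman, 2009.) The Poincaré constant of a log-concave $\eta$ is at most $C\sup_g(\mathbb E_\eta|g-\mathbb E_\eta g|)^2$, where $g$ ranges over 1-Lipschitz functions.

**(F5)** (Carbery & Wright, 2001.) If $X$ is log-concave and $Q\ge0$ is a quadratic polynomial with $\mathbb EQ(X)>0$, then $\mathbb P(Q(X)\le t^2\,\mathbb EQ(X))\le Ct$ for all $t>0$.

**(F6)** (Klartag & Lehec, 2025, Theorem 1.1.) A centred log-concave $\xi\in\mathbb R^n$ with identity covariance satisfies $\operatorname{Var}\|\xi\|^2\le Cn$.

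**(F7)** (Klein & Young, 2015.) The mean $\bar z$ of $m$ independent uniform signs satisfies $\mathbb P(\bar z\ge t)\ge e^{-9mt^2/2}$ whenever $\sqrt{6/m}\le t\le1/2$.

## B Postponed Proofs

### B.1 Proof of Theorem 3.1

We need four lemmas. The first constructs $\eta$ by an entropic proximal step (Peyré, 2015). Propagating convexity through such an iteration is an idea of Fathi et al. (2020); see also Chewi & Pooladian (2023).

**Lemma B.1.** *Let $\rho$ be log-concave and $\tau,\varepsilon>0$. There are a distribution $\eta=e^\phi\gamma$, with $\phi$ smooth, and a coupling $X\sim\rho$, $Y\sim\eta$ such that*

$$
-\tau^{-1}I\preceq\nabla^2\phi\preceq I,\qquad \mathbb E\|X-Y-\tau\nabla\phi(Y)\|^2\le\varepsilon^2.
$$

*In particular, $\eta$ is log-concave.*

*Proof.* The distributions obtained by conditioning $\rho$ on large balls are log-concave and converge to $\rho$ in $W_2$. By gluing couplings, we may assume that $\rho$ has compact convex support $\Omega$.

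Fix $\beta\in(0,1)$, and set $v=\beta\tau(1+\tau)$ and $\kappa(x,y)=e^{-\|x-(1+\tau)y\|^2/(2v)}$. For a continuous convex $a:\Omega\to\mathbb R$, define

$$
Z_a(y)=\int\kappa(x,y)e^{-a(x)}\rho(dx),\qquad
(\mathcal Ta)(x)=\ln\int\kappa(x,y)Z_a(y)^{\beta-1}dy.
$$

Compactness gives $Z_a(y)\ge\kappa(0,y)e^{-O(1+\|y\|)}$. For fixed $x$, the last integrand is thus at most $\kappa(0,y)^\beta e^{O(1+\|y\|)}$, so $\mathcal Ta$ is finite on $\mathbb R^d$.

By (F1), $Z_a^{\beta-1}$ is log-convex. The substitution $y=(x+y')/(1+\tau)$ writes $e^{\mathcal Ta}$ as a mixture of log-convex functions of $x$. Hence $\mathcal Ta$ is convex by Hölder's inequality, and therefore continuous. Moreover,

$$
\|\mathcal Ta-\mathcal Ta'\|_\infty\le(1-\beta)\|a-a'\|_\infty.
$$

Banach's theorem gives a continuous convex fixed point $a$ on $\Omega$.

Let $(X,Y)$ have law $\kappa(x,y)e^{-a(x)}Z_a(y)^{\beta-1}\rho(dx)\,dy$. Its marginals are $\rho$ and $\eta(dy)=Z_a(y)^\beta dy$. Let $T(y)$ and $\Sigma(y)$ be the conditional mean and covariance of $X$ given $Y=y$. By (F1), $0\preceq\Sigma\preceq vI$. Differentiating $\phi=\beta\ln Z_a-\ln\gamma$ gives

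$$
\nabla\phi(y)=\frac{T(y)-y}{\tau},\qquad \nabla T(y)=\frac{1+\tau}{v}\,\Sigma(y).
$$

The Hessian bounds follow. Finally, $\mathbb E\|X-T(Y)\|^2\le vd\le\varepsilon^2$ for small $\beta$. ∎

The next lemma adapts the Gaussian convexity property of Chen (2023) to semi-concave functions.

**Lemma B.2.** *If $\mu=e^u\gamma$ is a distribution with $u$ smooth and $\nabla^2u\preceq I/2$, then $\mathrm{KL}(\mu\|\gamma)\le-6\ln\int e^{u/2}d\gamma$.*

*Proof.* Write $u=\|\cdot\|^2/4-\Psi$ with $\Psi$ convex. For $\theta>0$, put

$$
s=\frac{2\theta}{2+\theta}\in(0,2),\qquad \Phi(\theta)=\frac1s\ln\int e^{su}d\gamma<\infty.
$$

We claim that $\Phi$ is concave. Suppose first that $\Psi$ is Lipschitz, so that $u$ is bounded below. Since $1/s=1/2+1/\theta$, (F3) gives

$$
\Phi(\theta)=\sup_b\left\{\frac{\mathbb E\|B_1+\bar b\|^2-\|b\|^2}{4}-\mathbb E\Psi(B_1+\bar b)-\frac{\|b\|^2}{2\theta}\right\}.
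$$

The first term is concave in $b$, because its quadratic part $(\mathbb E\|\bar b\|^2-\|b\|^2)/4$ is nonpositive. The second is concave, and $\|b\|^2/\theta$ is jointly convex. The supremum is therefore concave in $\theta$. A general $\Psi$ is an increasing limit of convex Lipschitz functions, and the claim follows by dominated convergence.

Now $\Phi(2)=0$ and $\Phi'(2)=\mathrm{KL}(\mu\|\gamma)/4$. The tangent inequality yields $2\ln\int e^{u/2}d\gamma=\Phi(2/3)\le-\mathrm{KL}(\mu\|\gamma)/3$. ∎

We next compare the log-likelihood ratio with the square of a Lipschitz function. The proof conditions on a noisy observation, as in stochastic localisation (Eldan, 2013).

**Lemma B.3.** *For $\eta=e^\phi\gamma$ as in Lemma B.1, there is a 1-Lipschitz $F\ge0$ such that*

$$
\mathrm{KL}(\eta\|\gamma)\le6\,\mathbb E_\eta F^2,\qquad \mathbb E_\eta e^{(F^2-\phi)/2}\le1.
$$

*Proof.* The number $K=\mathrm{KL}(\eta\|\gamma)$ is finite because $\phi$ grows at most quadratically. For $s\in\{0,\frac12,1\}$, set

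$$
Z_s(y)=\int e^{s\phi(x)}\gamma(x)\gamma(y-x)\,dx,
$$

and let $\mu_s^y$ be the integrand normalised to a density in $x$. Define

$$
g(y)=\ln\frac{Z_0(y)Z_1(y)}{Z_{1/2}(y)^2}=-2\ln\int\sqrt{\mu_0^y\mu_1^y}\ \ge0,
\qquad F(x)^2=\mathbb E_{G\sim\gamma}\,g(x+G).
$$

**Step 1: Lipschitz continuity.** We have $\nabla^2\ln Z_s=\operatorname{Cov}(\mu_s^y)-I$. Here $\mu_0^y=\mathcal N(y/2,I/2)$, and $\operatorname{Cov}(\mu_1^y)\preceq I$ by (F1). Thus $\nabla^2g\preceq\frac32I$, and

$$
0\le g\big(y-\tfrac23\nabla g(y)\big)\le g(y)-\tfrac13\|\nabla g(y)\|^2.
$$

It follows that $\sqrt g$ is 1-Lipschitz. So is $F$, by Minkowski's inequality.

**Step 2: the entropy.** After the affine change of variables sending $\mu_0^y$ to $\gamma$, the function $\ln(\mu_1^y/\mu_0^y)$ has Hessian at most $I/2$. Lemma B.2 gives $\mathrm{KL}(\mu_1^y\|\mu_0^y)\le3g(y)$. By the chain rule and (F2),

$$
K=\mathrm{KL}(\eta*\gamma\|\gamma*\gamma)+\int\mathrm{KL}(\mu_1^y\|\mu_0^y)Z_1(y)\,dy\le\frac K2+3\,\mathbb E_\eta F^2.
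$$

**Step 3: the exponential moment.** By the Jensen and Cauchy–Schwarz inequalities,

$$
\mathbb E_\eta e^{(F^2-\phi)/2}=\int e^{F^2/2}e^{\phi/2}d\gamma\le\int e^{g/2}Z_{1/2}=\int\sqrt{Z_0Z_1}\le1.\qquad∎
$$

The last lemma merges the Poincaré and Brascamp–Lieb inequalities by the usual $L^2$ argument.

**Lemma B.4.** *Let $\eta=e^{-U}dx$, with $U$ smooth and convex, have Poincaré constant at most $P$. For smooth $f\in L^2(\eta)$,*

$$
\operatorname{Var}_\eta f\le2\,\mathbb E_\eta\big\langle(\nabla^2U+I/P)^{-1}\nabla f,\nabla f\big\rangle.
$$

*Proof.* Let $\mathcal Lw=\operatorname{tr}\nabla^2w-\langle\nabla U,\nabla w\rangle$ for $w\in C_c^\infty$, and put $H=\nabla^2U+I/P$. Bochner's formula and the Poincaré inequality give, respectively,

$$
\mathbb E(\mathcal Lw)^2\ge\mathbb E\langle\nabla^2U\,\nabla w,\nabla w\rangle,\qquad
\mathbb E(\mathcal Lw)^2\ge\mathbb E\|\nabla w\|^2/P.
$$

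Adding these and applying Cauchy–Schwarz,

$$
(\mathbb Ef\mathcal Lw)^2=(\mathbb E\langle\nabla f,\nabla w\rangle)^2\le2\,\mathbb E\langle H^{-1}\nabla f,\nabla f\rangle\,\mathbb E(\mathcal Lw)^2.
$$

The functions $\mathcal Lw$ are dense in the mean-zero subspace of $L^2(\eta)$ (Cordero-Erausquin et al., 2004), which proves the claim. ∎

*Proof of Theorem 3.1.* We may assume $r^2\le k$. Indeed, if $r^2>k$, apply the result with $r^2$ in place of $k$. Alternative (b) only becomes stronger, while (a) and (F2) give $W_2(\rho,\gamma)\le Cr$, so that $\eta=\gamma$ works.

Set $\tau=r^2/k\le1$. Take $\eta,\phi,X,Y$ from Lemma B.1, with $\varepsilon$ to be chosen, and take $F$ from Lemma B.3. Put

$$
K=\mathrm{KL}(\eta\|\gamma),\qquad f=\tau\|\nabla\phi\|^2,\qquad V=F^2+f.
$$

Unlabelled expectations are under $\eta$. Note that $K\le6\,\mathbb EV$.

**Step 1: $V$ is not carried by a rare event.** For 1-Lipschitz $g$, the Gaussian Poincaré inequality and (F2) give

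$$
\mathbb E|g-\mathbb Eg|\le2\,\mathbb E|g-\mathbb E_\gamma g|\le2\big(1+W_1(\eta,\gamma)\big)\le2\big(1+\sqrt{2K}\big).
$$

By (F4), $\eta$ has Poincaré constant at most $P=C_0(1+K)$, where $C_0\ge1$ is universal. Hence $\operatorname{Var}F^2\le4P\,\mathbb EF^2$.

Next, write $\eta=e^{-U}dx$. Then $\nabla f=2\tau(I-\nabla^2U)\nabla\phi$, and each eigenvalue $\lambda$ of $\nabla^2U$ lies in $[0,1+1/\tau]$. Considering $\lambda\le1$ and $\lambda\geq1$ separately,

$$
\frac{(1-\lambda)^2}{\lambda+1/P}\le\max\{P,1/\tau\}\le\frac P\tau.
$$

Lemma B.4 gives $\operatorname{Var}f\le8P\,\mathbb Ef$. Adding standard deviations and applying Cauchy–Schwarz, $\operatorname{Var}V\le12P\,\mathbb EV$.

If $\mathbb EV\ge1$, then $P\le7C_0\,\mathbb EV$, and the Paley–Zygmund inequality yields

$$
\eta(V\ge\mathbb EV/2)\ge\frac1{4(1+84C_0)}=:3p.\tag{4}
$$

This constant does not depend on $\varepsilon$. Choose $\varepsilon=r\sqrt p$ and $C_1=12+8\ln(1/p)$.

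**Step 2: the case $\mathbb EV\le C_1k$.** Here $K\le6C_1k$ and $W_2(\rho,\eta)\le\varepsilon+\sqrt{\tau\,\mathbb Ef}\le(1+\sqrt{C_1})r$. This is (a).

**Step 3: the case $\mathbb EV>C_1k$.** Write $T(y)=y+\tau\nabla\phi(y)$. By (4) and two applications of Markov's inequality, the following hold together with probability at least $3p-p-p=p$:

$$
V(Y)\ge C_1k/2,\qquad \phi(Y)\ge F(Y)^2-2\ln(1/p),\qquad \|X-T(Y)\|\le r.
$$

On this event, $\phi(Y)+f(Y)/2\ge C_1k/4-2\ln(1/p)\ge3k$. Since $\nabla^2\phi\succeq-I/\tau$, every $y$ with $\|y-X\|\le r$ then satisfies

$$
\begin{aligned}
\phi(y)&\ge\phi(Y)+\langle\nabla\phi(Y),y-Y\rangle-\frac{\|y-Y\|^2}{2\tau}\\
&=\phi(Y)+\frac{f(Y)}2-\frac{\|y-T(Y)\|^2}{2\tau}\ \ge\ 3k-2k=k.
\end{aligned}
$$

Thus the closed set $A=\{x:\phi(y)\ge k\text{ whenever }\|y-x\|\le r\}$ has $\rho(A)\ge p$. Finally, $\gamma(A^r)\le\gamma(\phi\ge k)\le e^{-k}$, because $\int e^\phi d\gamma=1$. This is (b). ∎

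### B.2 Proof of Theorem 3.2

As before, assume $r^2\le k$. Let $X\sim\rho$, and let $\Lambda\le d$ be the maximum of $\mathbb E\langle X,u\rangle^2$ over unit vectors, attained at $u$.

**Step 1: one direction has a large second moment.** By (F5) and Markov's inequality, there is a universal $c_1\in(0,1)$ such that

$$
A=\{x:\|x\|\le2\sqrt d,\ |\langle x,u\rangle|\ge2c_1\sqrt\Lambda\}
$$

has $\rho(A)\ge1/2$. Suppose that $\Lambda\ge36k/c_1^2$. Then $r\le c_1\sqrt\Lambda\le\sqrt d$, so every $x\in A^r$ satisfies

$$
\frac{|\langle x,u\rangle|}{\|x\|}\ge c_1\sqrt{\frac{\Lambda}{9d}}.
$$

A uniform unit vector $\theta$ obeys $\mathbb P(|\theta_1|\ge t)\le2e^{-dt^2/2}$. The probability in (b′) is therefore at most $2e^{-2k}\le e^{-k}$. From now on, assume $\Lambda<36k/c_1^2$.

**Step 2: the norm is concentrated.** Diagonalise the covariance to write $X-\mathbb EX=\sum_i\sqrt{\lambda_i}\,\xi_ie_i$. Here $\xi$ is centred and log-concave with identity covariance, $0<\lambda_i\le\Lambda$, and $\sum_i\lambda_i\le d$. We have

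$$
\|X-\mathbb EX\|^2=\int_0^\Lambda\sum_{i:\lambda_i>t}\xi_i^2\,dt,
$$

and the sum has at most $d/t$ terms. By (F6), applied to marginals of $\xi$, and Minkowski's inequality, the standard deviation of this integral is at most $C\int_0^\Lambda\sqrt{d/t}\,dt=2C\sqrt{\Lambda d}$. That of $2\langle\mathbb EX,X-\mathbb EX\rangle$ is at most $2\sqrt{\Lambda d}$. Since $\mathbb E\|X\|^2=d$,

$$
\mathbb E\big(\|X\|-\sqrt d\big)^2\le\frac{\operatorname{Var}\|X\|^2}{d}\le Ck.
$$

By Markov's inequality and (F5), there are universal $c_2\in(0,1)$ and $C_2$ such that, with probability at least $1-p/2$, $\|X\|$ lies in

$$
\mathcal I=\{t\ge c_2\sqrt d:\ |t-\sqrt d|\le C_2\sqrt k\}.
$$

**Step 3: from the Gaussian measure to spheres.** Let $\chi(t)\propto t^{d-1}e^{-t^2/2}$ be the density of the norm under $\gamma$. Stirling's formula gives $\chi(\sqrt d)\ge c$. Moreover, $(\ln\chi)'(\sqrt d)=-1/\sqrt d$, and $(\ln\chi)''\ge-1-c_2^{-2}$ on $[c_2\sqrt d,\infty)$. Since $e^{-k}\le r\le\sqrt k$, there is a universal $C_3$ with

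$$
\int_{t_0}^{t_0+r}\chi\ge re^{-Ck}\ge e^{-C_3k}\qquad\text{for all }t_0\in\mathcal I.
$$

Apply Theorem 3.1 with parameters $3r$ and $(C_3+1)k$. If (a) holds, we are done. Otherwise, let $A_0$ be the set from (b) and put $A=A_0\cap\{x:\|x\|\in\mathcal I\}$. Then $\rho(A)\ge p/2$.

Fix $x$, and let $\Theta$ be the set of unit vectors $\theta$ with $\|x\|\theta\in A^r$. Its uniform measure $|\Theta|$ is the probability in (b′). If $\Theta$ is nonempty, some $t_0\in\mathcal I$ lies within $r$ of $\|x\|$. Then $t\theta\in A_0^{3r}$ for all $\theta\in\Theta$ and $t\in[t_0,t_0+r]$. Polar integration gives

$$
|\Theta|\,e^{-C_3k}\le\gamma(A_0^{3r})\le e^{-(C_3+1)k},
$$

which proves (b′). ∎

### B.3 Proof of Theorem 4.1

Rescaling $h$ by $1/\sigma_\rho$ replaces $L$ by $L\sigma_\rho$ and leaves $\mathcal B$ unchanged. Assume therefore that $\sigma_\rho=1$.

**Step 1: finding a test.** For a small universal $c_0\in(0,1)$, set

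$$
k=c_0m\mathcal B^2\le m,\qquad r=\frac1L\Big(\frac{6k}m\Big)^{q/2}.
$$

Once $c_0$ is fixed, a large enough constant in (3) ensures that $k\ge\ln(mL)\ge\ln(1/r)$ and that $k$ exceeds any universal constant needed below.

Apply Theorem 3.2 with parameters $r$ and $4k$. Alternative (a) would imply

$$
\mathcal B^q\le C(6k/m)^{q/2}+(2Ck/m)^{q/2}\le C'c_0^{q/2}\mathcal B^q,
$$

which is false for small $c_0$. We thus obtain a closed set $A$ with $\rho(A)\ge p/2$ and $\mathrm{Haar}\{O:Ox\in A^r\}\le e^{-4k}$ for every $x$.

**Step 2: choosing rotations.** We use random coding. Let $N=\lfloor e^k\rfloor$, and draw $O_1,\dots,O_N$ independently from the Haar measure conditioned on $\mathcal O$. Taking $c\le c_0$, this conditioning multiplies probabilities by at most $e^k$. Hence $\mathbb P(x\in O_iA^r)\le e^{-3k}$ for each $x$. By averaging, we can fix the rotations so that

$$
\sum_{j}\sum_{i\ne j}(O_j\rho)(O_iA^r)\le N^2e^{-3k}\le e^{-k}.\tag{5}
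$$

**Step 3: defining the problem.** Set

$$
\psi_j(h)=\Big(1-\frac{\operatorname{dist}(h,O_jA)}r\Big)_+,\qquad
\omega_j=\Big(\psi_j-\max_{i\ne j}\psi_i\Big)_+.
$$

Each $\omega_j$ is $2/r$-Lipschitz with values in $[0,1]$, and at each point at most one is nonzero. Let $\mathcal D$ be uniform on $\mathcal Z=\{-1,1\}^N$, and define

$$
\ell(h,z)=\frac12-\frac12\sum_{j}z_j\,\omega_j(h)\in[0,1].
$$

Let $\bar z_j$ be the sample mean of coordinate $j$, and let $M=\max_j|\bar z_j|$. Then

$$
R_{\mathcal D}-\hat R_{\mathcal S}=\frac12\sum_j\bar z_j\omega_j,\qquad
\Delta_{\mathcal S}=\frac12\max_j|\bar z_j|\,\omega_j.
$$

Thus $\Delta_{\mathcal S}$ is bounded by $M/2$ and is $M/r$-Lipschitz. For both values of $q$, it follows that $\Delta_{\mathcal S}^q$ is $M^q/r$-Lipschitz.

**Step 4: overfitting.** Let $J$ maximise $\bar z_j$, and put $O_{\mathcal S}=O_J$. Hoeffding's inequality gives

$$
\mathbb P(M^2>6k/m)\le2Ne^{-3k}\le2e^{-2k}.
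$$

Independence of the coordinates and (F7) give

$$
\mathbb P\big(\bar z_J<\tfrac13\sqrt{k/m}\big)\le\exp(-Ne^{-k/2})\le e^{-2k}.
$$

With probability at least $1-e^{-k}$, neither event occurs. In that case, $\Delta_{\mathcal S}^q$ is $L$-Lipschitz by the choice of $r$.

By (5), the set $\bigcup_{i\ne J}O_iA^r$ has $O_J\rho$-measure at most $e^{-k}$, and the signed gap is at least $-M/2$ on it. Outside this set, the signed gap equals $\bar z_J\psi_J/2\ge0$, and $\psi_J=1$ on $O_JA$. Hence

$$
\mathbb E_{O_J\rho}[R_{\mathcal D}-\hat R_{\mathcal S}]
\ge\frac{\bar z_J}2\Big(\frac p2-e^{-k}\Big)-\frac M2e^{-k}
\ge\frac p{24}\sqrt{\frac km}=\frac{p\sqrt{c_0}}{24}\,\mathcal B.
$$

Taking $c=\min\{c_0,p\sqrt{c_0}/24\}$ completes the proof. ∎

### B.4 Proof of Corollary 4.2

Suppose that $\mathcal O=\{O:\mathcal C(O\rho)<c\mathcal B\}$ has measure greater than $e^{-cm\mathcal B^2}$, and apply Theorem 4.1 to it. For large $C$, we have $e^{-cm\mathcal B^2}\le\delta/2$, so the resulting problem is $(q,L,\delta)$-regular. With probability at least $1-\delta/2>\delta$, the signed gap of $O_{\mathcal S}\rho$ is at least $c\mathcal B>\mathcal C(O_{\mathcal S}\rho)$. This contradicts validity. ∎

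### B.5 Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Put $t=mL\|w\|/d$ and $\pi=\mathcal N(0,\sigma^2I)$, where $\sigma^2=\|w\|^2/d$.

For the upper bound, take $s=1/(1+t)$ and $\eta=\mathcal N((1-s)w,s^2\sigma^2I)$. Then $W_2(\delta_w,\eta)=\sqrt2\,s\|w\|$ and $\mathrm{KL}(\eta\|\pi)=d(s^2-s-\ln s)\le d\ln(1+t)$. Since $ts\le\ln(1+t)$, the objective $LW_2+\mathrm{KL}/(2m)$ is at most $(\sqrt2+\frac12)b\le2b$.

For the lower bound, take any $\eta$ with finite KL, and write $W_2(\delta_w,\eta)=s\|w\|$. If $s>1/e$, the transport term is at least $dt/(em)\ge b/4$. If $s\le1/e$, the maximum-entropy property of Gaussians gives

$$
\mathrm{KL}(\eta\|\pi)\ge d\ln(1/s)-d/2\ge\tfrac d2\ln(1/s).
$$

The objective is then at least $\frac d{4m}(ts+\ln(1/s))\ge\frac d{4m}\ln(t+1/s)\ge b/4$. ∎

*Proof of Proposition 5.2.* Here $\sigma_\rho^2=\nu/(\nu-2)$ does not depend on $d$. As $d\to\infty$, the ratio $\|h\|/\sqrt d$ has a nondegenerate limiting law under $\rho$, and converges to $\sigma_\rho$ in $L^1$ under $\pi_\rho$. Testing against the 1-Lipschitz function $\big|\|h\|-\sigma_\rho\sqrt d\big|$ shows that $W_1(\rho,\pi_\rho)\to\infty$. By (F2), every $\eta$ satisfies

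$$
W_1(\rho,\pi_\rho)\le W_1(\rho,\eta)+\sigma_\rho\sqrt{2\,\mathrm{KL}(\eta\|\pi_\rho)}.
$$

The larger of the two complexity terms therefore diverges, uniformly in $\eta$. This proves the first two claims. For the last, $O\rho=\rho$ for every $O$, so the bound of Maurer (2004) applies with prior $\rho$ and zero KL term. ∎
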